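# Short proofs of self-tuning and of the LQG Pollard-dimension bound for randomized cautious controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two theorems of Campi and Prandini on randomized cautious adaptive control. (i) Their main theorem concerns a linear plant with white Gaussian noise, a Gaussian prior, and a cost that is continuous at the true parameter uniformly in the controller. It states that, outside a Lebesgue-null set of true parameters, the controller self-tunes if the posterior covariance almost surely decays at a polynomial rate. We obtain this from one Gaussian estimate, which also proves the required consistency of the Kalman filter and needs only the rate $o(1/\ln t)$. (ii) For the rescaled LQG cost of a single-input single-output plant with $q$ controller parameters, we show that the Pollard-dimension is less than $4q\log_2(3q)$. This improves their bound, and uses neither an algebraic stability test nor a quoted VC-dimension bound.

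*Keywords:* Adaptive control; Cautious control; Self-tuning; Randomized algorithms; Pollard-dimension

## 1. Introduction

### 1.1. The cautious control problem

Let $J(\vartheta,\gamma)\geqslant 0$ be the cost incurred when the controller with parameter $\gamma\in\Gamma$ is applied to the model with parameter $\vartheta$. The plant has an unknown parameter $\vartheta^\circ$, and what is known about it at time $t$ is summarized by a distribution $\mathscr P_t$. A cautious controller minimizes the $\mathscr P_t$-average of $J(\cdot,\gamma)$. Building on [15], Campi and Prandini [4] replaced this average with an empirical mean over models drawn from $\mathscr P_t$.

### 1.2. The existing analysis

Two theorems are proven in [4], and we know of no later simplification of either.

The main one, [4, Theorem 1], says that the algorithm self-tunes. Its proof quotes the consistency of the posterior mean from [3]. It then restricts attention to a high-probability event on which the posterior mean and covariance obey deterministic bounds, estimates Gaussian tails coordinate by coordinate, and finally removes the restriction.

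The second, [4, Theorem 2], bounds the Pollard-dimension of the LQG cost, which determines how many models are drawn. Its proof describes the sublevel sets of the cost by $2q+1$ polynomial inequalities, of which $2q$ come from the Schur–Cohn test. It then applies a general VC-dimension bound [6], [14, Corollary 10.2].

### 1.3. A shorter route

For self-tuning, we divide the deviation from the posterior mean by the square root of the posterior covariance. The result is standard Gaussian whatever the closed loop does, so no restriction to a good event is needed. Moreover, the same estimate applies to the true parameter, so consistency needs no separate theory.

The ingredients are known. Normalized Gaussian perturbations are standard in the analysis of Thompson sampling, see e.g. [1]. That a posterior sample and the true parameter have the same conditional law is the key observation of [10]. Passing from a random true parameter to almost every fixed one is the Bayesian embedding of [7,9,12].

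For the Pollard-dimension, we do not describe the sublevel sets at all. It suffices to have *one* polynomial that is positive on a sublevel set and zero on its boundary, and Cramer's rule supplies it. The proof ends by counting connected components after a small shift of levels, as in [5,6]. The component bound is of the classical Milnor–Thom–Warren type [8,13,16], and we prove it in a paragraph. That proof combines the choice of a critical point in each component (cf. [11, Theorem A.1]) with the deformation by pure powers used in [2].

Section 2 fixes the notions and the algorithm. Section 3 contains the whole proof of self-tuning. The LQG bound is stated in Section 4 and proven in the appendices, independently of Section 3.

## 2. Tuning notions and the randomized algorithm

The plant is

$$y_{t+1}=\varphi_t^{\mathrm T}\vartheta^\circ+n_{t+1},\qquad \varphi_t:=[y_t,\dots,y_{t-n+1},u_t,\dots,u_{t-m+1}]^{\mathrm T},\tag{1}$$

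with given initial conditions and $\vartheta^\circ\in\mathbb R^{n+m}$. The $n_t$ are independent with Gaussian law $\mathscr G(0,\sigma^2)$, $\sigma>0$. Fix a prior $\mathscr P=\mathscr G(\bar\vartheta,\bar V)$ with $\bar V>0$, and let

$$\mathscr P_t(\mathrm d\vartheta)\ \propto\ \exp\Big(-\frac1{2\sigma^2}\sum_{k=0}^{t-1}(y_{k+1}-\varphi_k^{\mathrm T}\vartheta)^2\Big)\,\mathscr P(\mathrm d\vartheta).\tag{2}$$

This is a Gaussian law $\mathscr G(\hat\vartheta_t,V_t)$ with $V_t>0$. Its mean and covariance are those computed by the Kalman filter.

**Algorithm 1** ([4]). Fix an integer $M\geqslant1$. At each time $t$:

1. draw $\vartheta_{t,1},\dots,\vartheta_{t,M}$ independently from $\mathscr P_t$;
2. select a minimizer $\gamma_t\in\Gamma$ of $\hat J_t(\gamma):=\frac1M\sum_{i=1}^M J(\vartheta_{t,i},\gamma)$;
3. generate $u_t$ with controller $\gamma_t$, possibly adding an independent dither.

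In [4], $M$ is set by accuracy and confidence requirements. Its value plays no role here. As usual, all selections are taken to be measurable.

**Definition 1.** The controller *self-tunes* if $J(\vartheta^\circ,\gamma_t)\to\inf_{\gamma\in\Gamma}J(\vartheta^\circ,\gamma)$ with probability 1.

Let $\mathscr F_t$ be generated by everything observed or drawn before step 1 at time $t$. We use two facts.

(a) For every fixed $\vartheta^\circ$, the law of $\vartheta_{t,i}$ given $\mathscr F_t$ is $\mathscr P_t$. This is step 1.

(b) If $\vartheta^\circ$ is itself drawn from $\mathscr P$, independently of the other sources of randomness, then its law given $\mathscr F_t$ is $\mathscr P_t$. This is Bayes' rule: given the past, the laws of the draws and inputs do not involve $\vartheta^\circ$, so the likelihood is proportional to the exponential in (2).

## 3. Self-tuning properties

The following estimate covers both (a) and (b).

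**Proposition 1.** *Let $z_t$, $t\geqslant 1$, be random vectors such that the law of $z_t$ given $\mathscr F_t$ is $\mathscr G(\hat\vartheta_t,V_t)$. Then, with probability 1,*

$$\|z_t-\hat\vartheta_t\|^2\leqslant 8\,\|V_t\|\ln t\quad\text{for all large }t.$$

**Proof.** The vector $\xi_t:=V_t^{-1/2}(z_t-\hat\vartheta_t)$ is standard Gaussian given $\mathscr F_t$, and hence also unconditionally. Therefore

$$E\Big[\sum_{t\geqslant1}t^{-2}\,\mathrm e^{\|\xi_t\|^2/4}\Big]=2^{(n+m)/2}\sum_{t\geqslant1}t^{-2}<\infty .$$

With probability 1 the series in brackets converges, so its terms are eventually at most 1. This means that $\|\xi_t\|^2\leqslant8\ln t$. Finally, $\|z_t-\hat\vartheta_t\|^2\leqslant\|V_t\|\,\|\xi_t\|^2$. □

The natural excitation condition is therefore

$$\|V_t\|\ln t\to0\quad\text{with probability 1}.\tag{3}$$

Let $\mathscr N$ be the set of values of $\vartheta^\circ$ for which (3) holds but $\hat\vartheta_t$ fails, with positive probability, to converge to $\vartheta^\circ$.

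**Theorem 1.** *The set $\mathscr N$ has zero Lebesgue measure. If $\vartheta^\circ\notin\mathscr N$, condition (3) holds, and $J(\cdot,\gamma)$ is continuous at $\vartheta^\circ$ uniformly in $\gamma\in\Gamma$, then the controller of Algorithm 1 self-tunes.*

**Proof.** First draw $\vartheta^\circ$ from $\mathscr P$. By (b), Proposition 1 applies to $z_t=\vartheta^\circ$, so the event

$$\{\|V_t\|\ln t\to0\ \text{ and }\ \hat\vartheta_t\not\to\vartheta^\circ\}$$

has probability zero. By Fubini's theorem, it has probability zero for $\mathscr P$-almost every fixed $\vartheta^\circ$, and no such value belongs to $\mathscr N$. Since $\mathscr P$ has a positive density, $\mathscr N$ is Lebesgue-null.

Now fix $\vartheta^\circ$ as in the second assertion, so that $\hat\vartheta_t\to\vartheta^\circ$ with probability 1. By (a), Proposition 1 applies to $z_t=\vartheta_{t,i}$. With (3), it gives $\vartheta_{t,i}\to\vartheta^\circ$ for $i=1,\dots,M$, with probability 1. The continuity assumption then yields

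$$\omega_t:=\sup_{\gamma\in\Gamma}|\hat J_t(\gamma)-J(\vartheta^\circ,\gamma)|\to0 .$$

For every $\gamma\in\Gamma$, the usual comparison for empirical minimizers reads

$$J(\vartheta^\circ,\gamma_t)\leqslant\hat J_t(\gamma_t)+\omega_t\leqslant\hat J_t(\gamma)+\omega_t\leqslant J(\vartheta^\circ,\gamma)+2\omega_t .\tag{4}$$

Take the infimum over $\gamma$ and let $t\to\infty$. □

Theorem 1 contains [4, Theorem 1]. The hypothesis made there, $\|V_t\|=\mathrm O(t^{-\mu})$ with probability 1 for some $\mu>0$, implies (3). The exceptional set used there is one outside which $V_t\to0$ with probability 1 forces $\hat\vartheta_t\to\vartheta^\circ$ with probability 1. Any such set contains $\mathscr N$, so no further plant has been excluded.

Note also that the infimum in Definition 1 need not be attained. If step 2 is solved only up to an error tending to zero, that error is added in (4) and the conclusion is unchanged.

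## 4. Application to LQG control

As in [4, Appendix A], let $n,m\geqslant1$, $q:=n+m-1$, and

$$x_t:=[y_t,\dots,y_{t-n+1},u_{t-1},\dots,u_{t-m+1}]^{\mathrm T}\in\mathbb R^q .$$

Model (1) with parameter $\vartheta$ becomes $x_{t+1}=A(\vartheta)x_t+B(\vartheta)u_t+Cn_{t+1}$, $y_t=C^{\mathrm T}x_t$, where $C=[1\ 0\ \cdots\ 0]^{\mathrm T}$. The controllers are $u_t=\gamma x_t$, with $\gamma\in\mathbb R^q$ a row vector.

Call $F:=A(\vartheta)+B(\vartheta)\gamma$ *stable* if its eigenvalues lie in the open unit disc. In that case the long-run average of $y_t^2+ru_t^2$, $r>0$, is $J'(\vartheta,\gamma)=\sigma^2P_{11}\geqslant0$, where $P$ solves the Lyapunov equation

$$P=F^{\mathrm T}PF+Q,\qquad Q:=CC^{\mathrm T}+r\gamma^{\mathrm T}\gamma .\tag{5}$$

For a fixed $\beta>0$, the rescaled cost is

$$J(\vartheta,\gamma)=\begin{cases}\dfrac{\beta J'(\vartheta,\gamma)}{1+\beta J'(\vartheta,\gamma)}&\text{if $F$ is stable},\\[2mm] 1&\text{otherwise}.\end{cases}\tag{6}$$

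**Definition 2.** Pairs $(\vartheta_i,c_i)\in\mathbb R^{n+m}\times[0,1]$, $i=1,\dots,N$, are *shattered* if for each $S\subseteq\{1,\dots,N\}$ there is a controller $\gamma_S$ such that $J(\vartheta_i,\gamma_S)<c_i$ exactly when $i\in S$. The *Pollard-dimension* of $\{J(\cdot,\gamma)\}$ is the supremum of the $N$ for which such pairs exist.

**Theorem 2.** *For the cost (6), the Pollard-dimension of $\{J(\cdot,\gamma),\ \gamma\in\mathbb R^q\}$ is less than $4q\log_2(3q)$.*

The bound of [4, Theorem 2] is $2\log_2(16\mathrm e)$ for $q=1$ and $2q\log_2(16\mathrm eq(2q+1))$ for $q>1$. Since $4q\log_2(3q)=2q\log_2(9q^2)$, Theorem 2 implies it in both cases. The proof is in Appendix B.

## 5. Conclusions

In the Gaussian setting of [4], self-tuning follows from a single estimate, applied once to the sampled models and once to the true one. The LQG dimension bound follows from one polynomial per model and an elementary count.

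As in [4], the decay of $V_t$ and the uniform continuity of the cost are assumptions of Theorem 1. They must be checked in each application, and we do not claim that they hold for the problem of Section 4. Non-Gaussian posteriors and unmodeled dynamics are not treated.

## Appendix A. Counting connected components

**Lemma A.1.** *If $R$ is a real polynomial of degree at most $D$ on $\mathbb R^q$, then $\{R\neq0\}$ has at most $(2D+1)^q$ connected components.*

**Proof.** Take $L$ distinct components and a point in each. Choose $\kappa>0$ so small that

$$g(x):=R(x)^2-\kappa\Big(1+\sum_{j=1}^qx_j^{2D+2}\Big)$$

is positive at these points. The set $\{g\geqslant0\}$ is compact and contained in $\{R\ne0\}$, so it meets each chosen component in a nonempty compact set. Thus $g$ attains a maximum on each of these components. As they are open, we obtain a set $Z$ of $L$ critical points of $g$. On $Z$,

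$$\kappa(2D+2)\,x_j^{2D+1}=\frac{\partial (R^2)}{\partial x_j},\qquad j=1,\dots,q,$$

and the right-hand side has degree less than $2D+1$. Hence any monomial with an exponent above $2D$ agrees on $Z$ with a polynomial of lower total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(2D+1)^q$ monomials whose exponents are all at most $2D$. By interpolation, polynomials give the whole $L$-dimensional space of real functions on $Z$. So $L\leqslant(2D+1)^q$. □

## Appendix B. Proof of Theorem 2

We first construct the polynomial announced in Section 1.3.

**Lemma B.1.** *Fix $\vartheta$ and $c\in(0,1)$, and let $U:=\{\gamma: J(\vartheta,\gamma)<c\}$. There is a polynomial $p(\gamma)$ of degree at most $2q^2$ that is positive on $U$ and zero on the boundary of $U$.*

**Proof.** With $s:=c/(\beta(1-c))$, we have $U=\{\gamma: F\text{ is stable and }J'<s\}$. Eq. (5) is the linear system

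$$(I-F^{\mathrm T}\otimes F^{\mathrm T})\operatorname{vec}P=\operatorname{vec}Q,$$

which has $q^2$ unknowns and coefficients of degree at most 2 in $\gamma$. Its determinant is $\Delta=\prod_{i,j}(1-\lambda_i\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $F$. If $F$ is stable, then $\Delta>0$, because the real factors are positive and the others occur in conjugate pairs. Cramer's rule then gives $J'=\sigma^2\Delta_1/\Delta$, where $\Delta_1$ and $\Delta$ are polynomials in $\gamma$ of degree at most $2q^2$. In particular, $U$ is open. Put

$$p:=s\Delta-\sigma^2\Delta_1 .$$

For stable $F$ we have $p=(s-J')\Delta$, so $0<p\leqslant s\Delta$ on $U$.

Let $\gamma$ be a boundary point of $U$. Then $\gamma\notin U$ and, by continuity, $0\leqslant p(\gamma)\leqslant s\Delta(\gamma)$. If $F$ is stable at $\gamma$, then $J'\geqslant s$, so $p(\gamma)\leqslant0$. Otherwise $F$, being a limit of stable matrices, has an eigenvalue $\lambda$ with $|\lambda|=1$, and the factor $1-\lambda\bar\lambda$ makes $\Delta(\gamma)=0$. In both cases $p(\gamma)=0$. □

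Now let $(\vartheta_i,c_i)$, $i=1,\dots,N$, be shattered by controllers $\gamma_S$. Each $c_i$ is positive, because $J\geqslant0$. Since there are finitely many $\gamma_S$, lowering $c_i$ slightly preserves the shattering, so we may assume $c_i\in(0,1)$.

Let $U_i$ and $p_i$ be given by Lemma B.1. The function $f_i$ equal to $p_i$ on $U_i$ and to $0$ elsewhere is continuous, since $p_i$ vanishes on the boundary of $U_i$. Choose $\eta>0$ smaller than every positive number among the $p_i(\gamma_S)$, and set

$$R:=\prod_{i=1}^N(p_i-\eta).$$

Then $R$ has degree at most $2q^2N$ and is nonzero at every $\gamma_S$.

If $i\in S\setminus S'$, then $f_i(\gamma_S)>\eta$ and $f_i(\gamma_{S'})=0$. A connected set containing both controllers therefore contains a point where $f_i=\eta$. At that point $p_i=\eta$, so $R=0$. Thus the $2^N$ controllers $\gamma_S$ lie in distinct components of $\{R\neq0\}$, and Lemma A.1 gives

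$$2^N\leqslant(4q^2N+1)^q .$$

To solve this inequality, put $w:=2^{N/(4q)}\geqslant1$, so that $N=4q\log_2w\leqslant4qw$. Taking $q$th roots gives $w^4\leqslant16q^3w+1\leqslant17q^3w$. Hence $w<3q$, that is, $N<4q\log_2(3q)$. □
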